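# Multiscale Hard Thresholding Minimizes the Mumford–Shah Functional up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article connects hard thresholding with the Mumford–Shah functional for fully observed, vector valued data on a cube. We show that a multiscale hard thresholding iteration, with data dependent prediction and one random shift, computes in linear time an image whose expected energy is at most a constant times the global minimum. The constant depends only on the dimension of the cube, and not on the data, the resolution, the number of channels or the two weights of the functional. Up to constants of the same kind, we obtain a closed formula for the minimum as a double integral of thresholded differences of the data. We also prove that two standard convex relaxations underestimate the minimum by at most such a constant: the linear programming relaxation on the grid, and the lifting behind the calibration method in the continuum.

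**Key words:** hard thresholding, Mumford–Shah functional, near-minimizers, nonlinear multiresolution, convex relaxation, calibrations

**AMS subject classifications:** 49Q20, 65K10, 65T60, 68W25, 90C26, 94A08

## 1 Introduction

Thresholding is cheap, while variational denoising requires the solution of a global problem. It is therefore remarkable that the first can sometimes replace the second. Cohen, DeVore, Petrushev and Xu [10] proved that thresholding the Haar coefficients of a planar image yields a function whose Rudin–Osher–Fatemi energy is within a constant factor of the minimum. For higher dimensions see [26].

Fornasier and Rauhut [14] recalled this near-equivalence of soft thresholding and total variation, and gave *hard* thresholding a convex variational formulation with adaptive weights. They noticed that their functional resembles Chambolle's discretization [8] of the Mumford–Shah functional [21],

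$$
E(w)=\int_\Omega |w-g|^2\,dx+\alpha\int_\Omega|\nabla w|^2\,dx+\beta\,\mathcal H^{d-1}(S_w).\tag{1.1}
$$

Here $g$ is the given image and $S_w$ is the jump set of $w$. The resemblance suggests two questions. Is hard thresholding to (1.1) what soft thresholding is to total variation? And does (1.1), like hard thresholding, have a faithful convex formulation?

The difficulty is that $E$ is not convex. The thresholding iteration of Fornasier and Ward [15] converges to local minimizers, and region merging [19] comes without a comparison to the global minimum. In the piecewise constant case $\alpha=\infty$, graph cuts and linear programming achieve a constant factor in polynomial time [6, 13, 18]. For finite $\alpha$, the guarantees known to us [9, 20] cover general graphs and data terms, but they grow like the square root of the truncation level measured in grey-level steps. A convex lifting of $E$ underlies the calibration method [1] and the algorithm in [23]; see [24] for several channels. We know of no general bound on its gap in dimension $d\ge2$.

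We answer both questions affirmatively, up to constants that depend only on $d$, when $\Omega$ is a cube.

The first contribution is an algorithm. It passes once from fine to coarse scales. At scale $r$ it predicts the current value of a pixel by a sample of $g$ at a corner of the surrounding dyadic cube, and it hard thresholds the prediction error at level $3\sqrt{\beta/r}$. The cost is linear in the number of pixels, and the expected energy of the output is comparable to the global minimum (Theorem 4.1 and Corollary 4.6).

The second contribution is a formula. The minimum is comparable to the explicit integral (2.3) of thresholded differences of $g$. It is also comparable to an average of one-dimensional Mumford–Shah minima along segments.

The third contribution concerns convexity. Convex relaxation loses nothing on a segment, and we deduce that it loses only a constant factor on the cube. This holds both for the linear programming relaxation on the grid (Theorem 4.1) and for the lifting in the continuum (Theorem 5.1).

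Several ingredients have precedents. Prediction that avoids edges goes back to Harten's multiresolution schemes [17]. Randomly shifted dyadic grids are familiar from cycle spinning [11] and from geometric approximation algorithms [4]. Double integrals over level sets of differences characterize Sobolev norms [7, 22], and Gobbino [16] used slicing to approximate $E$ by nonlocal functionals. Those results describe the energy of a given function, whereas (2.3) describes the value of a minimization problem.

We point out the limits of the results. The constants are large, and they multiply the whole energy, including the data term. The predictor depends on the data, so the algorithm is not diagonal in a fixed wavelet basis. We do not decide whether the lifting is exact. Finally, we treat denoising only. With a general operator in the data term, minimization is NP-hard already in one dimension [2].

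The paper is organized as follows. Section 2 introduces the functionals. Section 3 derives lower bounds from one-dimensional problems. Section 4 presents the algorithm and proves the main theorem on the grid. Section 5 passes to the continuum. A lemma on optimal transport is proved in the Appendix.

## 2 Motivation

### 2.1 Some notation

We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ that depends only on the dimension $d\ge1$. The data have $M$ channels. In Sections 2–4, $|\cdot|$ is an arbitrary norm on $\mathbb R^M$, for instance one of the $\ell_q$-norms used in [14]. On $\mathbb R^d$ we use the maximum norm $\|\cdot\|$. Unless stated otherwise, $0<\alpha,\beta<\infty$. We put $\ell=\sqrt\alpha$.

Let $\Omega=(0,n)^d$ with $n\in\mathbb N$. Functions on $\Omega$ are extended to $\mathbb R^d$ by repeated reflection in the faces. They then live on the torus $\mathbb T=\mathbb R^d/2n\mathbb Z^d$, and $\|\cdot\|_2$ denotes the norm of $L_2(\mathbb T,\mathbb R^M)$. We set $\Delta_zf(x)=f(x+z)-f(x)$.

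The pixel grid is $X=\{0,\dots,n-1\}^d$, with $N=n^d$ points. Its edges are the pairs $x\sim y$ of points at Euclidean distance one. We identify $x$ with the cube $x+[0,1)^d$, so that functions on $X$ are also step functions on $\Omega$.

The following fact will be used repeatedly. If consecutive terms of a positive sequence $(t_j^2)$ have ratio $2$ throughout, or $1/2$ throughout, then

$$
\sum_{j:\;t_j<a}t_j^2\le 2a^2\qquad\text{for all }a\ge0.\tag{2.1}
$$

### 2.2 The discrete functional and a convex relaxation

Let $\phi(\xi)=\min\{\alpha|\xi|^2,\beta\}$. For $g:X\to\mathbb R^M$ the discrete Mumford–Shah functional [5, 8] is

$$
J(u)=\sum_{x\in X}|u(x)-g(x)|^2+\sum_{x\sim y}\phi\big(u(x)-u(y)\big).
$$

Its linear programming relaxation [9] replaces each value $u(x)$ by a probability measure $\mu_x$ on $\mathbb R^M$:

$$
J_{\rm rel}(\mu)=\sum_{x\in X}\int|\xi-g(x)|^2\,d\mu_x(\xi)+\sum_{x\sim y}\mathcal T(\mu_x,\mu_y).\tag{2.2}
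$$

Here $\mathcal T(\nu,\nu')$ is the infimum of $\int\phi(\xi-\xi')\,d\pi$ over all couplings $\pi$ of $\nu$ and $\nu'$. The functional $J_{\rm rel}$ is convex and agrees with $J$ on Dirac masses. Hence $\inf J_{\rm rel}\le\min J$.

### 2.3 A functional of thresholded differences

Consider an edge of height $H$ in the image. Representing it costs $\beta$ per unit area, and misplacing it by a distance $r$ costs $H^2r$. The two costs balance when $rH^2\approx\beta$. This suggests counting only those differences of $g$ that are close to this balance. For $g\in L_2(\Omega,\mathbb R^M)$ let

$$
\Gamma=\big\{(x,z)\in\mathbb T\times\mathbb R^d:\ \|z\|\le\ell,\ \ 2^{-7}\beta<\|z\|\,|\Delta_zg(x)|^2\le2^7\beta\big\}
$$

and

$$
\mathcal K(g)=\beta\iint_\Gamma\frac{dx\,dz}{\|z\|^{d+1}}+\frac1{\ell^{d}}\int_{\|z\|\le\ell}\int_{\mathbb T}\min\Big\{|\Delta_zg(x)|^2,\frac\beta\ell\Big\}\,dx\,dz.\tag{2.3}
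$$

The upper threshold in $\Gamma$ matters. Without it an edge would be counted at every scale between $\beta/H^2$ and $\ell$, at the price of a logarithmic factor.

For $f\in L_2(\mathbb T,\mathbb R^M)$ we abbreviate

$$
\begin{aligned}
G_f(z,t)&=\operatorname{vol}\{x\in\mathbb T:|\Delta_zf(x)|>t\},\\
B_f(z;t,t')&=\operatorname{vol}\{x\in\mathbb T:t<|\Delta_zf(x)|\le t'\},\\
W_f(z,t)&=\operatorname{vol}\{x\in\mathbb T:|\Delta_zf(x)|>t\ \text{ and }\ |\Delta_{-z}f(x)|>t\}.
\end{aligned}
$$

If $f$ is a function on $X$ and $z\in\mathbb Z^d$, these volumes are numbers of lattice points in one period.

## 3 Relation to One-Dimensional Problems

For $\gamma\in L_2((0,2\ell),\mathbb R^M)$ let

$$
m(\gamma)=\inf_w\Big\{\int_0^{2\ell}|w-\gamma|^2\,dt+\alpha\int_0^{2\ell}|w'|^2\,dt+\beta\,\#S_w\Big\},\tag{3.1}
$$

where $w$ is piecewise $H^1$ with finite jump set $S_w$. With $\gamma_{x,v}(t)=g(x+tv)$ we define

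$$
\Lambda(g)=\sup_{\|v\|\le1}\ \frac1\ell\int_{\mathbb T}m(\gamma_{x,v})\,dx.
$$

Since $m(\gamma)\le2m(\tilde\gamma)+2\int|\gamma-\tilde\gamma|^2$, we have

$$
\Lambda(g)\le2\Lambda(f)+4\|g-f\|_2^2.\tag{3.2}
$$

We will show that $\Lambda$ lies between $\mathcal K$ and the relaxed minimum.

### 3.1 A single segment

**Lemma 3.1.** *Let $r_i=2^{-i}\ell$ and $k_i=\sqrt{\beta/r_i}$ for $i\ge0$. Then*

$$
\sum_{i\ge0}k_i^2\operatorname{vol}\{t\in(0,\ell):k_i/12<|\Delta_{r_i}\gamma(t)|\le16k_i\}\lesssim m(\gamma),\tag{3.3}
$$

$$
\int_0^\ell\min\{|\Delta_\ell\gamma(t)|^2,\beta/\ell\}\,dt\lesssim m(\gamma).\tag{3.4}
$$

**Proof.** Fix a competitor $w$ in (3.1). Write $w=w_1+w_2$, where $w_1$ is a step function with jump set $S_w$ and $w_2\in H^1$ satisfies $w_2'=w'$. Put $e=\gamma-w$. By the Cauchy–Schwarz inequality,

$$
\int_0^\ell|\Delta_rw_2|^2\,dt\le r^2\int_0^{2\ell}|w'|^2\,dt,\qquad0<r\le\ell.\tag{3.5}
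$$

If $S_w\neq\emptyset$, the left side of (3.4) is at most $\beta\le\beta\,\#S_w$. If $S_w=\emptyset$, it is at most $3\int|e|^2+3\alpha\int|w'|^2$ by (3.5). This proves (3.4).

Let $t$ belong to the $i$-th set in (3.3). Then either one of $|e(t)|$, $|e(t+r_i)|$, $|\Delta_{r_i}w_2(t)|$ exceeds $k_i/72$, or

$$
k_i/24<|\Delta_{r_i}w_1(t)|\le17k_i.\tag{3.6}
$$

By (2.1), the first two possibilities contribute $\lesssim\int|e|^2$ to the sum. By Chebyshev's inequality and (3.5), the third contributes $\lesssim\sum_ir_i^2\int|w'|^2\lesssim\alpha\int|w'|^2$.

It remains to treat (3.6), for which we may assume $S_w\ne\emptyset$. The points $t$ and $t+r_i$ lie in different components $I,I'$ of $(0,2\ell)\setminus S_w$, where we choose the names so that $|I|\le|I'|$. We charge the pair $(t,i)$ to $I$ and estimate the total charge of a fixed $I$.

1. Suppose $r_i\ge|I|$. The points $t$ charged to $I$ have measure at most $2|I|$. These indices contribute at most $\sum_{r_i\ge|I|}2\beta|I|/r_i\le4\beta$.

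2. Suppose $r_i<|I|$. No interval of length at least $|I|$ fits between $t$ and $t+r_i$. Hence $I'$ is the nearest component of length at least $|I|$ on the left or on the right of $I$. For each of these two choices, $|\Delta_{r_i}w_1(t)|$ is a fixed number. Since $(17\cdot24)^2<2^{18}$, condition (3.6) holds for at most $18$ indices. For each of them the points $t$ have measure at most $r_i$, and $k_i^2r_i=\beta$. The contribution is at most $36\beta$.

There are $\#S_w+1\le2\,\#S_w$ components, so (3.6) contributes at most $80\beta\,\#S_w$. Taking the infimum over $w$ proves (3.3). ∎

### 3.2 Averaging over segments

**Proposition 3.2.** *For every $g\in L_2(\Omega,\mathbb R^M)$ we have $\mathcal K(g)\lesssim\Lambda(g)$.*

**Proof.** Apply Lemma 3.1 to $\gamma_{x,v}$, integrate over $x\in\mathbb T$ and divide by $\ell$. By translation invariance we obtain, for all $\|v\|\le1$,

$$
\sum_{i\ge0}k_i^2B_g(r_iv;k_i/12,16k_i)+\int_{\mathbb T}\min\{|\Delta_{\ell v}g|^2,\beta/\ell\}\,dx\lesssim\Lambda(g).
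$$

In the first term of (2.3) substitute $z=r_iv$ with $1/2<\|v\|\le1$. Then $(x,z)\in\Gamma$ implies $k_i/12<|\Delta_zg(x)|\le16k_i$, and $\beta\|z\|^{-d-1}dz\le2^{d+1}k_i^2\,dv$. In the second term substitute $z=\ell v$. Integration over $v$ gives the claim. ∎

**Proposition 3.3.** *If $g:X\to\mathbb R^M$ and $\alpha\ge1$, then $\Lambda(g)\lesssim\inf J_{\rm rel}$.*

**Proof.** Extend a family $\mu$ by reflection. The edges across the mirrors cost nothing, so the energy of one period is $2^dJ_{\rm rel}(\mu)$.

Fix $\|v\|\le1$. For almost every $x$, the segment $x+tv$, $0<t<2\ell$, passes through pixels $y_0,\dots,y_p$, of which consecutive ones are adjacent. Let $t_1<\dots<t_p$ be the crossing times. A half-open interval of length one contains at most $d$ of them.

Choose an optimal coupling of $\mu_{y_{i-1}}$ and $\mu_{y_i}$ for each $i$, and use these couplings as the transitions of a Markov chain $\xi_0,\dots,\xi_p$. Then $\xi_i$ has law $\mu_{y_i}$, and $\delta_i=\xi_i-\xi_{i-1}$ satisfies $\mathbb E\phi(\delta_i)=\mathcal T(\mu_{y_{i-1}},\mu_{y_i})$.

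Let $w_0(t)=\xi_i$ while the segment is in $y_i$. Obtain $w$ from $w_0$ by spreading each jump with $\alpha|\delta_i|^2\le\beta$ linearly over $[t_i,t_i+1)$. At most $d$ of these ramps overlap. Hence $\int|w-w_0|^2$ and $\int|w'|^2$ are both at most $d\sum|\delta_i|^2$, summed over the jumps that were spread. As $\alpha\ge1$, it follows that

$$
m(\gamma_{x,v})\le2\int_0^{2\ell}|w_0-\gamma_{x,v}|^2\,dt+3d\sum_i\phi(\delta_i).
$$

Take expectations and integrate over $x\in\mathbb T$. The total time spent in a given pixel integrates to $2\ell$. The number of crossings of a given face with normal $e_k$ integrates to $2\ell|v_k|\le2\ell$. Therefore $\Lambda(g)\le6d\,2^dJ_{\rm rel}(\mu)$. ∎

## 4 The Iterative Thresholding Algorithm

Let $\alpha\ge1$. Define the integer $L\ge0$ by $4^L\le\alpha<4^{L+1}$, and put

$$
R=2^L,\qquad h_j=\sqrt{2^{-j}\beta}\quad(j\in\mathbb Z).
$$

Draw a shift $s$ uniformly from $\{0,\dots,R-1\}^d$. For $0\le j\le L$, let $Q_j(x)$ be the closed cube $p+[0,2^j]^d$ with $p\in s+2^j\mathbb Z^d$ and $x\in p+[0,2^j)^d$. The corners of every cube are ordered lexicographically. Let $Ig$ be the continuous function that is multilinear on each cube of level $L$ and equals $g$ at its corners.

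The algorithm reads as follows.

1. Set $u^{(0)}=g$ and declare all pixels *active*.

2. For $j=1,\dots,L$ and each active pixel $x$, look for a corner $p$ of $Q_j(x)$ with
$$
|u^{(j-1)}(x)-g(p)|\le3h_j.\tag{4.1}
$$
If there is one, take the first and set $u^{(j)}(x)=g(p)$. Otherwise $x$ becomes inactive. Inactive pixels keep their value in all later steps.

3. If $x$ is active and $|u^{(L)}(x)-g(p)|\le3h_L$ for *all* corners $p$ of $Q_L(x)$, set $u(x)=Ig(x)$. Otherwise set $u(x)=u^{(L)}(x)$.

Let $H_t$ be the hard thresholding operator, $H_t(\xi)=0$ for $|\xi|\le t$ and $H_t(\xi)=\xi$ otherwise. On active pixels, step 2 is the iteration

$$
u^{(j)}(x)=g(p)+H_{3h_j}\big(u^{(j-1)}(x)-g(p)\big),
$$

where the predictor $g(p)$ is chosen to make the thresholded detail vanish whenever this is possible.

**Theorem 4.1.** *Let $g:X\to\mathbb R^M$, $1\le\alpha<\infty$ and $\beta>0$. The output $u$ satisfies*

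$$
\min J\le\mathbb E\,J(u)\lesssim\mathcal K(g)\lesssim\Lambda(g)\lesssim\inf J_{\rm rel}\le\min J.\tag{4.2}
$$

*In particular, all these quantities are comparable, with constants that depend only on $d$. The output can be computed with $\lesssim N+\log\alpha$ operations on vectors in $\mathbb R^M$.*

By Section 3, only the estimate $\mathbb EJ(u)\lesssim\mathcal K(g)$ and the operation count remain to be shown. For $f\in L_2(\mathbb T,\mathbb R^M)$ we introduce

$$
A_j(f)=\sup_{\|z\|\le2^j}B_f(z;h_j,5h_j),\qquad D(f)=\sup_{\|z\|\le R}\int_{\mathbb T}\min\{|\Delta_zf|^2,h_L^2\}\,dx,
$$

$$
\mathcal S(f)=\sum_{j\le L}h_j^2A_j(f)+D(f),
$$

where the sum includes the negative integers. We first bound $\mathcal S$ by $\mathcal K$, and then the energy of the output by $\mathcal S$.

### 4.1 Counting large differences

The functionals $\mathcal K$ and $\mathcal S$ ignore differences far above the threshold, except at the coarsest scale. The next lemma shows that they control such differences nevertheless.

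**Lemma 4.2.** *For $f\in L_2(\mathbb T,\mathbb R^M)$, $v\in\mathbb R^d$, $\lambda>0$ and $k\in\mathbb Z$,*

$$
h_k^2G_f(2^kv,\lambda h_k)+\frac12\sum_{j<k}h_j^2W_f(2^jv,\lambda h_j)\le\sum_{j\le k}h_j^2B_f(2^jv;\lambda h_j,3\lambda h_j).
$$

**Proof.** The two sets $\{|\Delta_{\pm z}f|>t\}$ both have volume $G_f(z,t)$. Their union contains $\{x:|f(x+z)-f(x-z)|>2t\}$, which has volume $G_f(2z,2t)$. By inclusion and exclusion,

$$
W_f(z,t)\le2G_f(z,t)-G_f(2z,2t).
$$

Put $F_j=h_j^2G_f(2^jv,\lambda h_j)$. Since $h_j^2=2h_{j+1}^2$ and $2h_j\le3h_{j+1}$, we get

$$
\tfrac12h_j^2W_f(2^jv,\lambda h_j)\le F_j-F_{j+1}+h_{j+1}^2B_f(2^{j+1}v;\lambda h_{j+1},3\lambda h_{j+1}).
$$

Now sum over $j<k$, and observe that $F_j\le\lambda^{-2}\|\Delta_{2^jv}f\|_2^2\to0$ as $j\to-\infty$. ∎

We allow a perturbation of the data in the following lemma, because it will be needed in Section 5.

**Lemma 4.3.** *For all $f,g\in L_2(\Omega,\mathbb R^M)$ we have $\mathcal S(f)\lesssim\mathcal K(g)+\|f-g\|_2^2$.*

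**Proof.** The function $\rho(z)=\|\min\{|\Delta_zg|,h_L\}\|_{L_2(\mathbb T)}$ is subadditive. For $\|z\|\le R$, square the inequality $\rho(z)\le\rho(z/2+\zeta)+\rho(z/2-\zeta)$ and average it over $\|\zeta\|\le R/2$. As $R\le\ell<2R$, this gives $\rho(z)^2\lesssim\mathcal K(g)$. By the triangle inequality,

$$
D(f)\lesssim\mathcal K(g)+\|f-g\|_2^2.
$$

Moreover $h_j^2A_j(f)\le4D(f)$ for $L-2\le j\le L$. So it remains to consider $j\le L-3$.

Let $\|z\|\le2^j$ and $2\le\|v\|\le3$. Suppose that $h_j<|\Delta_zf(x)|\le5h_j$, that $|f-g|\le h_j/8$ at $x$ and at $x+z$, and that $|g(x\pm2^jv)-g(x)|\le h_j/4$ for one of the two signs. For this sign,

$$
h_j/2<|g(x+z)-g(x\pm2^jv)|\le11h_j/2.
$$

Consequently

$$
B_f(z;h_j,5h_j)\le2\operatorname{vol}\{|f-g|>h_j/8\}+W_g(2^jv,h_j/4)+\sum_\pm B_g(z\pm2^jv;h_j/2,11h_j/2).\tag{4.3}
$$

Define

$$
b_j=2^{-jd}\int_{2^j\le\|\zeta\|\le2^{j+2}}B_g(\zeta;h_j/4,11h_j/2)\,d\zeta.
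$$

For $j\le L-2$, the pairs $(x,\zeta)$ counted by $b_j$ satisfy $\|\zeta\|\le\ell$ and $\beta/16<\|\zeta\||\Delta_\zeta g(x)|^2\le121\beta$. So they belong to $\Gamma$. Each $\zeta$ lies in at most three of the shells, and hence

$$
\sum_{j\le L-2}h_j^2b_j\lesssim\mathcal K(g).\tag{4.4}
$$

Average (4.3) over $v$. The last term becomes $\lesssim b_j$, uniformly in $z$. Next take the supremum over $z$, multiply by $h_j^2$ and sum over $j\le L-3$. By (2.1), the first term contributes $\lesssim\|f-g\|_2^2$. By Lemma 4.2 with $\lambda=1/4$ and $k=L-2$, the second contributes at most the average over $v$ of

$$
2\sum_{j\le L-2}h_j^2B_g(2^jv;h_j/4,3h_j/4).
$$

This average is $\lesssim\sum_{j\le L-2}h_j^2b_j$, and (4.4) completes the proof. ∎

### 4.2 The energy of the output

Let $g:X\to\mathbb R^M$, and let $Q$ be a closed cube of side $2^j$, $j\ge1$, with corners in $\mathbb Z^d$. Its *nodes* are the $3^d$ corners of its $2^d$ dyadic subcubes. For $y\in Q\cap\mathbb Z^d$ we call the pair $(y,Q)$ *clean* if the following two conditions hold.

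(C1) No corner $p$ of $Q$ satisfies $h_j<|g(p)-g(y)|\le5h_j$.

(C2) For every node $q$ of $Q$ there is a corner $p$ with $|g(q)-g(p)|\le3h_j$.

Along a chain of clean pairs, the choice made by the algorithm does not depend on its earlier choices.

**Lemma 4.4.** *Let $x\in X$ and $y\in Q_0(x)\cap\mathbb Z^d$ with $|g(x)-g(y)|\le h_0$. Let $0\le j\le L$, and assume that $(y,Q_i(x))$ is clean for $1\le i\le j$. Then $x$ is active after step $j$, and $|u^{(j)}(x)-g(y)|\le h_j$. If $j\ge1$, then $u^{(j)}(x)=g(p)$, where $p$ is the first corner of $Q_j(x)$ with $|g(p)-g(y)|\le h_j$.*

**Proof.** We use induction, the case $j=0$ being trivial. The value $u^{(j-1)}(x)$ is the value of $g$ at a corner of $Q_{j-1}(x)$, that is, at a node of $Q_j(x)$. By (C2), some corner passes the test (4.1).

A corner $p$ that passes it satisfies $|g(p)-g(y)|\le3h_j+h_{j-1}<5h_j$, and hence $|g(p)-g(y)|\le h_j$ by (C1). Conversely, every corner with $|g(p)-g(y)|\le h_j$ passes it, because $h_j+h_{j-1}<3h_j$. ∎

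**Proposition 4.5.** *The output of the algorithm satisfies $\mathbb EJ(u)\lesssim\mathcal S(g)$.*

**Proof.** *Counting.* Let $1\le j\le L$. Fix an offset $a\in\{0,\dots,2^j\}^d$ and consider the pairs $(y,Q)$ with $y\in X$ and $Q=y-a+[0,2^j]^d$. Condition (C1) fails for at most $2^dA_j(g)$ of them. A node $q$ that is not a corner is the midpoint of two corners $q\pm2^{j-1}v$ with $v\in\{0,1\}^d$. Since $3h_j\ge h_{j-1}$, the number of pairs that are not clean is therefore at most

$$
U_j=2^dA_j(g)+3^d\sum_{v\in\{0,1\}^d}W_g(2^{j-1}v,h_{j-1}),
$$

whatever the offset. Lemma 4.2 with $\lambda=1$, applied with $k=L$ and with $k=0$, yields

$$
\sum_{j=1}^Lh_j^2U_j+\beta\sum_{i=1}^dG_g(e_i,h_0)\lesssim\mathcal S(g).\tag{4.5}
$$

For a cube $Q\ni y$ of side $R$ put

$$
\omega(y,Q)=\min\Big\{h_L,\ \max_{p}|g(p)-g(y)|\Big\},
$$

where $p$ runs over the corners of $Q$. For each fixed offset we have

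$$
\sum_{y\in X}\omega(y,Q)^2\le2^dD(g).\tag{4.6}
$$

The residue of $y-s$ modulo $2^j$ is uniformly distributed for every $y$. So for any function $F$,

$$
\mathbb E\sum_yF\big(y,(y-s)\bmod2^j\big)=2^{-jd}\sum_{b\in\{0,\dots,2^j-1\}^d}\ \sum_yF(y,b).\tag{4.7}
$$

This residue determines the offsets of $y$ in $Q_j(y)$ and in $Q_j(y-e_k)$. Thus (4.7) lets us use the bounds for fixed offsets inside expectations.

*The data term.* We apply Lemma 4.4 with $y=x$. Suppose that $j$ is the first level at which $(x,Q_j(x))$ is not clean. Step $i$ changes a value by at most $3h_i$, and the final interpolation changes it by at most $3h_L$. Hence

$$
|u(x)-g(x)|\le h_{j-1}+3\sum_{i\ge j}h_i+3h_L\le15h_j.
$$

If all levels are clean, then $|u(x)-g(x)|\le4h_L$, and $u(x)$ is a convex combination of the corner values of $Q_L(x)$. In this case $|u(x)-g(x)|\le4\omega(x,Q_L(x))$. By (4.5)–(4.7),

$$
\mathbb E\sum_x|u(x)-g(x)|^2\lesssim\sum_{j=1}^Lh_j^2U_j+D(g)\lesssim\mathcal S(g).
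$$

*Exceptional edges.* Consider an edge with $y=x+e_k$. Note that $y$ belongs to both $Q_0(x)$ and $Q_0(y)$. Let $Z_j$ be the event $Q_j(x)\ne Q_j(y)$. It occurs exactly when $y_k\equiv s_k$ modulo $2^j$, so it has probability $2^{-j}$.

Call the edge *exceptional* if $|g(x)-g(y)|>h_0$, or if for some $1\le j\le L$ the event $Z_{j-1}$ occurs and one of the pairs $(y,Q_j(x))$, $(y,Q_j(y))$ is not clean. Every edge costs at most $\beta$. By (4.7), the expected total cost of the exceptional edges is at most

$$
\beta\sum_{k=1}^dG_g(e_k,h_0)+d\sum_{j=1}^L\beta\,2^{1-j}\cdot2U_j.
$$

Since $2^{-j}\beta=h_j^2$, this is $\lesssim\mathcal S(g)$ by (4.5).

*The other edges.* Let the edge be non-exceptional, and write $\omega_1=\omega(y,Q_L(x))$ and $\omega_2=\omega(y,Q_L(y))$.

Suppose first that both endpoints are interpolated in step 3. The diameter of the set of corner values of $Q_L(x)$ is then at most $6h_L$, and also at most $2\max_p|g(p)-g(y)|$. So it is at most $6\omega_1$. Both $x$ and $y$ lie in $Q_L(x)$, and $\alpha<4R^2$. Hence

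$$
\phi(u(x)-u(y))\le\alpha|Ig(x)-Ig(y)|^2\le\alpha R^{-2}(6\omega_1)^2\le144\,\omega_1^2.\tag{4.8}
$$

Now we distinguish three cases.

1. The event $Z_L$ does not occur. Let $j\ge1$ be the first level with $Q_j(x)=Q_j(y)$. Lemma 4.4 applies up to level $j$ to both endpoints, with the same reference point $y$. So both are active after step $j$, and $u^{(j)}(x)=u^{(j)}(y)$. From then on the algorithm treats them alike. Either $u(x)=u(y)$, or both are interpolated and (4.8) holds.

2. The event $Z_L$ occurs and $\omega_1,\omega_2<h_L$. By Lemma 4.4, both endpoints are active after step $L$, with values within $h_L$ of $g(y)$. So both are interpolated, and (4.8) holds.

3. The event $Z_L$ occurs and $\max\{\omega_1,\omega_2\}=h_L$. The cost is at most $\beta=Rh_L^2\le R(\omega_1^2+\omega_2^2)$.

In all cases the cost is at most $(144+R\,1_{Z_L})(\omega_1^2+\omega_2^2)$. As $Z_L$ has probability $1/R$, (4.6) and (4.7) show that the expected total is $\lesssim D(g)$. ∎

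**Proof of Theorem 4.1.** Proposition 4.5 and Lemma 4.3 with $f=g$ give $\mathbb EJ(u)\lesssim\mathcal K(g)$. Together with Propositions 3.2 and 3.3 this proves (4.2).

After step $j-1$, the active pixels of a cube of level $j-1$ form at most $2^d$ groups, one for each corner, and all pixels of a group have the same value. Step $j$ can therefore be carried out on at most $4^d$ groups per cube, storing a pointer from each group to the group that it joins. At most $(2^{-j}n+2)^d$ cubes of level $j$ meet $X$, and the sum of these numbers is $\lesssim N+L$. One pass from coarse to fine recovers the values of all pixels. The interpolation costs $\lesssim1$ vector operations per pixel. ∎

The remaining values of $\alpha$ are easily included. For $\alpha=\infty$ we read $\phi(\xi)=\beta$ for $\xi\ne0$ and $\phi(0)=0$.

**Corollary 4.6.** *For every $\alpha\in(0,\infty]$, $\beta>0$ and $g:X\to\mathbb R^M$, a random $u$ with $\mathbb EJ(u)\lesssim\inf J_{\rm rel}$ can be computed with $\lesssim N$ vector operations.*

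**Proof.** For $1\le\alpha\le N^2$ this is Theorem 4.1.

For $\alpha<1$ take $u=g$. The function $\sqrt\phi$ is subadditive and $\phi(\xi)\le|\xi|^2$, so

$$
\phi(g(x)-g(y))\le3\big(\phi(\xi-\xi')+|\xi-g(x)|^2+|\xi'-g(y)|^2\big).
$$

Integrating against optimal couplings and summing over the edges gives $J(g)\le6dJ_{\rm rel}(\mu)$.

For $\alpha>N^2$, run the algorithm with the parameter $N^2$. Call its output $\tilde u$ and the corresponding functional $\tilde J$. Delete the edges with $N^2|\tilde u(x)-\tilde u(y)|^2>\beta$. On each connected component of the remaining graph, let $u$ be the value of $\tilde u$ at one of its pixels. The Cauchy–Schwarz inequality along paths bounds $\sum_x|u(x)-\tilde u(x)|^2$ by $N^2\sum|\tilde u(x)-\tilde u(y)|^2$, summed over the remaining edges. Thus $J(u)\le2\tilde J(\tilde u)$. It remains to note that $\inf J_{\rm rel}$ is nondecreasing in $\alpha$. ∎

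REMARK: By Markov's inequality, the best of $k$ independent runs has energy $\lesssim\min J$ with probability at least $1-2^{-k}$.

## 5 On the Continuum Limit

Now let $\Omega=(0,1)^d$. We use the Euclidean norm for vectors and the Frobenius norm for matrices. The functional $E$ in (1.1) is considered on $SBV(\Omega,\mathbb R^M)$, see [3].

To define its lifting, call $\Phi:\Omega\times\mathbb R^M\to\mathbb R^d$ *admissible* if it is $C^1$, is bounded together with its first derivatives, vanishes for $x$ outside a compact subset of $\Omega$, and satisfies

$$
|\Phi(x,\xi)-\Phi(x,\xi')|\le\beta\qquad\text{for all }x,\xi,\xi'.
$$

For a measurable family $\mu=(\mu_x)_{x\in\Omega}$ of probability measures on $\mathbb R^M$ let

$$
\mathcal R(\mu)=\sup_{\Phi\text{ admissible}}\int_\Omega\int\Big(\operatorname{div}_x\Phi-\frac{|D_\xi\Phi|^2}{4\alpha}\Big)\,d\mu_x\,dx,
$$

$$
E_{\rm rel}(\mu)=\int_\Omega\int|\xi-g(x)|^2\,d\mu_x\,dx+\mathcal R(\mu).
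$$

This functional is convex. For $M=1$ it is the lifted functional of [1, 23], with the data term kept outside the supremum. In those papers the unknown is the function $(x,t)\mapsto\mu_x((t,\infty))$, and $-\partial_t\Phi$ is the horizontal part of the calibrating field.

We also need to turn the discrete output into a function. Let $n\ge1/\sqrt\alpha$, and let $g_n$ be the step function whose values are the means of $g$ on the cubes of side $1/n$. Run the algorithm on $g_n$ with the parameters $n^2\alpha$ and $n\beta$, and extend the output $u$ by reflection. The centers of the pixels are the vertices of a dual grid. Call a cell of this grid *intact* if $n^2\alpha|u(x)-u(y)|^2\le n\beta$ on all its edges. Let $\hat u_n$ be the multilinear interpolant of $u$ on the intact cells, and the step function $u$ on the others.

**Theorem 5.1.** *Let $\Omega=(0,1)^d$, $g\in L_2(\Omega,\mathbb R^M)$ and $0<\alpha,\beta<\infty$. Then*

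$$
\inf E\lesssim\mathcal K(g)\lesssim\Lambda(g)\lesssim\inf E_{\rm rel}\le\inf E.\tag{5.1}
$$

*Moreover, for all $n\ge1/\sqrt\alpha$,*

$$
\mathbb E\,E(\hat u_n)\lesssim\inf E+\|g-g_n\|_{L_2(\Omega)}^2.\tag{5.2}
$$

The dilation $x\mapsto nx$, with $(\alpha,\beta)$ replaced by $(n^2\alpha,n\beta)$, multiplies $E$, $E_{\rm rel}$, $\mathcal K$ and $\Lambda$ by $n^d$. For $E_{\rm rel}$ one replaces $\Phi$ by $n\Phi(\cdot/n,\cdot)$. So we may work on $(0,n)^d$ with unit pixels and $\alpha\ge1$. There we write

$$
\varepsilon=\|g-g_n\|_{L_2((0,n)^d)}^2,
$$

and we form $J$ and $J_{\rm rel}$ with the data $g_n$. The main step is a comparison of the two relaxations.

**Lemma 5.2.** *On $(0,n)^d$ we have $\inf J_{\rm rel}\lesssim\inf E_{\rm rel}+\varepsilon$.*

**Proof.** Fix a smooth function $0\le\chi\le1$, compactly supported in $(0,1)^d$, with $\kappa=\int\chi\ge1/2$. Given $\mu$, define the probability measures

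$$
\nu_y=\kappa^{-1}\int\chi(x-y)\,\mu_x\,dx,\qquad y\in X.
$$

The data term of $J_{\rm rel}(\nu)$ is at most $4\iint|\xi-g|^2\,d\mu_x\,dx+4\varepsilon$.

Fix a direction $k$. In the following, sums run over the $y\in X$ with $y+e_k\in X$. For each such $y$ let $V_y$ belong to the class $\mathcal V$ of Lemma A.1. Put $\chi_{y,\tau}(x)=\chi(x-y-\tau e_k)$ and

$$
\Phi(x,\xi)=-e_k\sum_y\int_0^1V_y(\tau,\xi)\,\chi_{y,\tau}(x)\,d\tau.
$$

For fixed $\tau$ the functions $\chi_{y,\tau}$ have disjoint supports, so $\sum_y\int_0^1\chi_{y,\tau}\,d\tau\le1$. It follows that $\Phi$ is admissible. By the Cauchy–Schwarz inequality,

$$
|D_\xi\Phi|^2\le\sum_y\int_0^1|\nabla_\xi V_y|^2\chi_{y,\tau}\,d\tau.
$$

Since $\partial_\tau\chi_{y,\tau}=-\partial_{x_k}\chi_{y,\tau}$, integration by parts in $\tau$ gives

$$
\operatorname{div}_x\Phi=\sum_y\Big(V_y(1,\xi)\chi_{y,1}-V_y(0,\xi)\chi_{y,0}-\int_0^1\partial_\tau V_y\,\chi_{y,\tau}\,d\tau\Big).
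$$

Using the differential inequality in (A.1), we conclude that

$$
\mathcal R(\mu)\ge\kappa\sum_y\Big(\int V_y(1,\cdot)\,d\nu_{y+e_k}-\int V_y(0,\cdot)\,d\nu_y\Big).
$$

By Lemma A.1, the supremum over the $V_y$ yields $\sum_y\mathcal T(\nu_y,\nu_{y+e_k})\le2\mathcal R(\mu)$. Summing over $k$ finishes the proof. ∎

**Proof of Theorem 5.1.** Let $w\in SBV$ and let $\Phi$ be admissible. The function $x\mapsto\Phi(x,w(x))$ has compact support, so its distributional divergence has total mass zero. The chain rule for $C^1$ Lipschitz maps [3, Theorem 3.96] therefore gives

$$
\int\operatorname{div}_x\Phi(x,w)\,dx\le\int|D_\xi\Phi(x,w)|\,|\nabla w|\,dx+\beta\,\mathcal H^{d-1}(S_w).
$$

Since $|D_\xi\Phi||\nabla w|\le|D_\xi\Phi|^2/(4\alpha)+\alpha|\nabla w|^2$, the family $\mu_x=\delta_{w(x)}$ satisfies $E_{\rm rel}(\mu)\le E(w)$. Hence $\inf E_{\rm rel}\le\inf E$.

Now pass to $(0,n)^d$. On an intact cell, $|\nabla\hat u_n|^2$ and $|\hat u_n-u|^2$ are $\lesssim\sum|u(x)-u(y)|^2$, summed over the edges of the cell. The jump set of $\hat u_n$ lies in the closures of the other cells. Each of these contributes area $\lesssim1$ and contains an edge of cost $\beta$. As $\alpha\ge1$, we obtain $E(\hat u_n)\lesssim J(u)+\varepsilon$. Proposition 4.5 and Lemma 4.3 with $f=g_n$ now give

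$$
\inf E\le\mathbb E\,E(\hat u_n)\lesssim\mathcal S(g_n)+\varepsilon\lesssim\mathcal K(g)+\varepsilon.\tag{5.3}
$$

On the other hand, by Proposition 3.2, (3.2), Proposition 3.3 and Lemma 5.2,

$$
\mathcal K(g)\lesssim\Lambda(g)\lesssim\Lambda(g_n)+\varepsilon\lesssim\inf J_{\rm rel}+\varepsilon\lesssim\inf E_{\rm rel}+\varepsilon.\tag{5.4}
$$

Undoing the dilation turns $\varepsilon$ into $\|g-g_n\|^2_{L_2(\Omega)}$. Then (5.3) and (5.4) imply (5.2). Letting $n\to\infty$ in them proves (5.1). ∎

REMARK: The jump set of $\hat u_n$ is contained in finitely many faces of the pixels and of the dual cells. Hence (5.1) also holds for the original formulation in [21], with a closed discontinuity set and a function that is smooth up to a negligible set in its complement, understood as an $H^1$ function there.

## A Appendix

The following lemma is a variant, for the truncated cost $\phi$, of the familiar dual description of quadratic transport by Hamilton–Jacobi subsolutions [25].

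**Lemma A.1.** *Let $|\cdot|$ be the Euclidean norm. Let $\mathcal V$ be the class of smooth functions $V$ on $[0,1]\times\mathbb R^M$ that are bounded together with their first derivatives and satisfy*

$$
\partial_\tau V+\frac{|\nabla_\xi V|^2}{4\alpha}\le0,\qquad\sup V-\inf V\le\beta.\tag{A.1}
$$

*Then, for all probability measures $\nu,\nu'$ on $\mathbb R^M$,*

$$
\mathcal T(\nu,\nu')\le\sup_{V\in\mathcal V}\Big(\int V(1,\cdot)\,d\nu'-\int V(0,\cdot)\,d\nu\Big).
$$

**Proof.** By Kantorovich duality [25, Theorem 5.10], $\mathcal T(\nu,\nu')$ is the supremum of $\int\psi_1\,d\nu'-\int\psi_0\,d\nu$ over the bounded continuous functions with $\psi_1(\xi')-\psi_0(\xi)\le\phi(\xi-\xi')$.

Given such a pair, we may replace $\psi_0$ by the smaller function $\xi\mapsto\sup_{\xi'}\big(\psi_1(\xi')-\phi(\xi-\xi')\big)$. This function is Lipschitz, and its values lie in $[\sup\psi_1-\beta,\sup\psi_1]$. Let

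$$
V(\tau,\xi)=\inf_\eta\Big(\psi_0(\eta)+\frac{\alpha|\xi-\eta|^2}{\tau}\Big),\qquad\tau>0.
$$

By the Hopf–Lax theorem [12, Section 3.3.2], $V$ extends to a Lipschitz function on $[0,\infty)\times\mathbb R^M$ with $V(0,\cdot)=\psi_0$, and it satisfies $\partial_\tau V+|\nabla_\xi V|^2/(4\alpha)=0$ almost everywhere. Its values lie between $\inf\psi_0$ and $\sup\psi_0$. Moreover $V(1,\cdot)\ge\psi_1$, because $\phi\le\alpha|\cdot|^2$.

Mollify $V$ in $(\tau,\xi)$ with kernels that use only later times. By Jensen's inequality the mollified functions belong to $\mathcal V$. They converge uniformly to $V$, which proves the claim. ∎
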